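# Interval Predictors Computed by Interior-Point Methods: Centrality as a Certificate of Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval predictor of minimal size is found by solving a linear program in $d$ variables built from $N$ observations. The known misprediction bounds of order $d/N$ concern the exact optimum, with ties broken in an order fixed in advance. Numerical solvers generally return a different point. We ask which optimal or nearly optimal models are reliable, and show that one computable number settles the worst case. If the logarithmic barrier of the program exceeds its minimum by $G$ at a model, then this model mispredicts with probability $O\big((d\ln(2+G/d)+\ln(1/\delta))/N\big)$. The bound holds with confidence $1-\delta$, for every data distribution and for all models simultaneously. Its order is exact up to $G=N$, where it meets the Vapnik–Chervonenkis bound. Consequently, short-step interior-point methods attain the optimal rate at any prescribed tolerance, whereas a randomly chosen optimal vertex can lose a factor $\ln N$. The certificate extends to general scenario linear programs and to a class of dependent observations.

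**Keywords:** Interval prediction, Scenario optimization, Analytic center, Learning theory.

## 1 Introduction

Does the reliability guarantee of an optimal interval predictor apply to the model that a solver returns? Calafiore and Campi [9] construct the predictor by linear programming and bound its expected misprediction probability by $d/(N+1)$. The program may have many solutions, for instance when regressors are quantized or repeated. A footnote in [9] handles this by letting a problem with one observation removed inherit the solution of the full problem. That selection depends on the removed observation, and later work replaces it with a fixed tie-break rule [10].

With such a rule, the exact optimum has misprediction probability $O((d+\ln(1/\delta))/N)$, see [12], [11]. The general theories behind this rate [7], [14], [8] require that deleting the observations outside a small subset leaves the decision, or at least the set of outcomes it accepts, unchanged. An interior-point method does not behave in this way. It stops near a point of the central path, which in general moves when any observation is deleted, and its output also depends on the iterations that led there. The Vapnik–Chervonenkis (VC) theory covers every consistent model [6], [1], but it replaces $d$ by $d\ln(N/d)$. Other bounds for sets of feasible points depend on the number of observations that shape the feasible set [19], or on a margin and on norm bounds [16].

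In this paper we certify a model by its position in the feasible set, without regard to how it was computed. The position is measured by the excess of the barrier over its minimum, a quantity that primal–dual solvers already control. The certificate interpolates between the rate of the exact optimum and the VC rate. Analytic centers have long been used in bounded-error identification [4], but to our knowledge the literature has no distribution-free bound of order $d/N$ even for the exact center.

Several ideas in the proof are borrowed. Averaging over a symmetric set of consistent models comes from PAC-Bayesian theory [15], and comparing a sample with its subsamples from [13]. The barrier estimates are those of self-concordance [18]. The determinant of the barrier Hessian, and the use of leverages to decide when a constraint can be dropped, come from cutting-plane methods [21], [2]. The new ingredient is Theorem 5 in the Appendix, which takes over the role of the count of support constraints in [9].

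Section 2 defines the certificate. Section 3 gives upper and lower bounds for independent observations, and Section 4 treats dependent ones.

## 2 Interval predictors and centrality

An observation is a pair $x=(\varphi,y)\in\mathbb R^n\times\mathbb R$. Following [9], a model $\vartheta=(\theta,r,\gamma)\in\mathbb R^d$, $d=n+2$, predicts that
$$|y-\varphi^T\theta|\le\gamma+r\|\varphi\| .$$
Given $x(1),\dots,x(N)$, the *slacks* $s_i(\vartheta)$ are the $2N+2$ affine functions
$$r,\qquad \gamma,\qquad \gamma+r\|\varphi(k)\|\pm\big(y(k)-\varphi^T(k)\theta\big),\quad k=1,\dots,N .$$
For a fixed $\alpha>0$, the program of [9] is
$$\text{minimize } c^T\vartheta\doteq\gamma+\alpha r\quad\text{subject to } s_i(\vartheta)\ge0\text{ for all } i. \tag{1}$$

**Definition 1** *For $\tau>0$ let*
$$F_\tau(\vartheta)\doteq c^T\vartheta/\tau-\sum_i\ln s_i(\vartheta),$$
*with value $+\infty$ unless all slacks are positive. Let $F_0\doteq-\sum_{i\notin I}\ln s_i$ on the optimal set of (1), where $I$ indexes the slacks that vanish on the whole optimal set, and let $F_0\doteq+\infty$ elsewhere. For $\tau\geq0$, the* centrality gap *of $\vartheta$ is*
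$$G_\tau(\vartheta)\doteq F_\tau(\vartheta)-\inf F_\tau .$$
*A model with $G_\tau=0$ is a* $\tau$-center.

The cost and the slacks are constant along the subspace $\mathcal L=\{(\theta,0,0):\varphi^T(k)\theta=0\ \forall k\}$. On $\mathcal L^\perp$, program (1) is strictly feasible and has a bounded optimal set. It is classical [17], [22] that each $F_\tau$ then has a unique minimizer $\vartheta^c_\tau$ in $\mathcal L^\perp$, and that $\vartheta^c_\tau\to\vartheta^c_0$ as $\tau\to0$. These points form the central path, and $\vartheta^c_0$ is the analytic center of the optimal set. A unique optimum has $G_0=0$.

### 2.1 Two properties of the gap

Let $\omega(t)\doteq t-\ln(1+t)\geq 0$ for $t>-1$. The ratio $\omega(t)/t^2=\int_0^1u(1+ut)^{-1}du$ is decreasing, so
$$\sum_i\omega(z_i)\ge\omega(\|z\|),\qquad \omega(t)\le t^2\ \text{ for } t\ge-\tfrac12 . \tag{2}$$
Differentiation gives
$$\max_{t\ge0}\,\{\kappa t-\omega(t)\}=\omega(-\kappa),\qquad 0\le\kappa<1. \tag{3}$$

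**Lemma 1** *Let $\tau>0$, let $\vartheta$ be strictly feasible, and let $\nu_i>0$ be dual feasible, that is, $\sum_i\nu_i\nabla s_i=c$. Then*
$$G_\tau(\vartheta)\le\sum_i\omega\big(\nu_is_i(\vartheta)/\tau-1\big).$$

**Proof.** As a function of $\vartheta$, the right-hand side is non-negative and differs from $F_\tau$ by a constant. □

**Lemma 2** *If $G_0(\vartheta)<\infty$, there are models $\vartheta_\tau\to\vartheta$ with $G_\tau(\vartheta_\tau)\to G_0(\vartheta)$ as $\tau\to0$. If $\vartheta$ is a $0$-center, they can be taken to be $\tau$-centers.*

**Proof.** Take $\vartheta_\tau=\vartheta+\vartheta^c_\tau-\vartheta^c_0$. The cost and the slacks in $I$ agree at $\vartheta_\tau$ and $\vartheta^c_\tau$. Hence, for small $\tau$,
$$G_\tau(\vartheta_\tau)=\sum_{i\notin I}\ln\frac{s_i(\vartheta^c_\tau)}{s_i(\vartheta_\tau)}\longrightarrow G_0(\vartheta).$$
If $\vartheta$ is a $0$-center, then $\vartheta_\tau-\vartheta^c_\tau\in\mathcal L$. □

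## 3 Reliability for i.i.d. observations

Let the observations be independent, with an unknown common law $P$.

**Definition 2** *The* misprediction probability *of $\vartheta$ is*
$$V(\vartheta)\doteq P\{|y-\varphi^T\theta|>\gamma+r\|\varphi\|\},$$
*and its* reliability *is $1-V(\vartheta)$.*

By Fatou's lemma, $V$ is lower semicontinuous. The models consistent with one observation form a convex set, so
$$V(\vartheta)\le V(\vartheta+h)+V(\vartheta-h)\quad\text{for all }\vartheta,h. \tag{4}$$
Our main result is the following.

**Theorem 1** *Fix $\tau\ge0$ and $\delta\in(0,1)$. For every $P$, with probability at least $1-\delta$, all models $\vartheta$ satisfy*
$$V(\vartheta)\le\frac4N\left[32d+4d\ln\Big(2+\frac{2G_\tau(\vartheta)}d\Big)+\ln\frac1\delta\right]. \tag{5}$$

We deduce it from a statement about general random linear programs. There $F_\tau$ and $G_\tau$ are defined as above, with $G_\tau=+\infty$ whenever $\inf F_\tau$ is not finite.

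**Proposition 1** *Let $c\in\mathbb R^d$, $\tau>0$ and $m\ge2$. Let the slacks consist of at most $md$ fixed affine functions and of $N$ random blocks of $m$ affine functions each. Let $v:\mathbb R^d\to[0,1]$ be measurable and satisfy (4). Suppose that, for all $k$ and $\vartheta$,*
$$\mathrm{Prob}\{\text{all slacks of block }k\text{ are positive at }\vartheta\mid\text{the other blocks}\}\le1-v(\vartheta). \tag{6}$$
*Then, with probability at least $1-\delta$, all $\vartheta$ satisfy*
$$v(\vartheta)\le\frac4N\left[32d+4d\ln\Big(m+\frac{2G_\tau(\vartheta)}d\Big)+\ln\frac1\delta\right]. \tag{7}$$

**Proof.** We attach to each subsample a density on the space of models. This density has bounded total mass, loses little on average when a block is deleted, and gives substantial mass to the neighborhood of any model with a small gap.

We may assume $N\ge80d$, since (7) is trivial otherwise. Add for now the $2d$ fixed slacks $1\pm\vartheta_j/L$. Arrange all fixed slacks in $2d$ blocks of size $m$, padding with the constant function $1$. For $S\subseteq\{1,\dots,N\}$, let $\mathcal K_S$ be the bounded open set on which the slacks of the fixed blocks and of the blocks in $S$ are positive. Summing over these slacks, define on $\mathcal K_S$
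$$F_S\doteq\frac{|S|}{N\tau}c^T\vartheta-\sum_i\ln s_i,\qquad G_S\doteq F_S-\min F_S,\qquad H_S\doteq\nabla^2F_S .$$
For $0<\lambda\le1/m$, put
$$\pi_S\doteq\sqrt{\det H_S}\;e^{-\lambda G_S}\ \text{ on }\mathcal K_S,\qquad \pi_S\doteq0\ \text{ elsewhere}. \tag{8}$$

Let $\bar\pi_M(\vartheta)$ be the average of $E[\pi_S(\vartheta)]$ over the sets $S$ of size $M$. For $M>20d$, Theorem 5(a) in the Appendix gives
$$\pi_S(\vartheta)\le\frac1{M-20d}\sum_{k\in S}\pi_{S\setminus k}(\vartheta)\,\mathbf 1\{\text{block $k$ is positive at }\vartheta\}.$$
Since $\pi_{S\setminus k}$ is a function of the blocks other than $k$, (6) yields
$$\bar\pi_M\le(1-20d/M)^{-1}(1-v)\,\bar\pi_{M-1}.$$
We iterate this over $N/2<M\le N$. In this range $20d/M\le\frac12$ and $\sum1/M\le0.71$. As $-\ln(1-t)\le1.39\,t$ on $[0,\frac12]$, we obtain
$$\bar\pi_N\,e^{Nv/2}\le e^{20d}\,\bar\pi_{\lfloor N/2\rfloor}.$$

Write $\pi$ and $G$ for the density and the gap of the full sample, and let $Y_\lambda\doteq e^d\int\pi e^{Nv/2}d\vartheta$. Parts (b) and (c) of Theorem 5 give, respectively,
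$$E[Y_\lambda]\le e^{31d}\lambda^{-3d},\qquad e^{Nv(\vartheta)/4-\lambda G(\vartheta)}\le Y_\lambda\quad\text{for all }\vartheta .$$
Apply Markov's inequality for each $\lambda=2^{-j}/m$, $j\ge0$, with failure probability $2^{-j-1}\delta\ge\lambda\delta$. With probability at least $1-\delta$, for all these $\lambda$ and all $\vartheta$,
$$Nv(\vartheta)/4\le\lambda G(\vartheta)+31d+(3d+1)\ln(1/\lambda)+\ln(1/\delta).$$
Choose the least $j$ with $\lambda G(\vartheta)\le d$. Then $1/\lambda\le m+2G(\vartheta)/d$, which gives (7) with $G$ in place of $G_\tau$.

It remains to remove the added slacks. They contribute a non-negative term to the barrier, so for large $L$
$$G(\vartheta)\le G_\tau(\vartheta)-\sum_j\ln(1-\vartheta_j^2/L^2).$$
By Fatou's lemma, with probability at least $1-\delta$ the uniform bound just proved holds for infinitely many integers $L$. Letting $L\to\infty$ along them proves (7). □

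**Proof of Theorem 1.** For $\tau>0$, apply Proposition 1 with $m=2$ and $v=V$. For $\tau=0$, Fatou's lemma shows that, with probability at least $1-\delta$, the uniform bound (5) holds for infinitely many of the values $\tau=1,\frac12,\frac13,\dots$. Apply it to the models $\vartheta_\tau$ of Lemma 2 and use the lower semicontinuity of $V$. □

Short-step primal–dual methods [22] keep their iterates in the neighborhood $\sum_i(\nu_is_i/\tau-1)^2\le\frac14$ of the central path. There $G_\tau\le\frac14$, by Lemma 1 and (2), and the duality gap is at most $3(N+1)\tau$. Suppose that such a method is run down to a value of $\tau$ chosen before seeing the data. Whatever its starting point and its steps, its output has reliability at least $1-\epsilon$, with confidence $1-\delta$, as soon as
$$N\ge\frac4\epsilon\Big(36d+\ln\frac1\delta\Big).$$
The same order holds for every model with $G_\tau=O(d)$.

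The constants in (5) are large, so the gain over the VC bound lies in the rate and is not numerical at moderate $N$. For exact centers, a direct argument gives a small constant in expectation.

**Theorem 2** *Fix $\tau\ge0$. Any measurable choice $\hat\vartheta$ of a $\tau$-center satisfies $E[V(\hat\vartheta)]\le5.4\,d/(N+1)$.*

**Proof.** Let $\tau>0$ and draw $N+1$ observations. Call $k$ *critical* if some $\tau$-center of the other $N$ observations mispredicts $x(k)$. By exchangeability, it suffices to show that at most $5.4\,d$ indices are critical.

Let $\vartheta^*$ be a $\tau$-center of all $N+1$ observations, and set $z_i=s_i(\vartheta)/s_i(\vartheta^*)-1$. The vectors $z$ form a subspace of dimension at most $d$. Let $\sigma_k$ be the sum of the two diagonal entries of its orthogonal projector that belong to $x(k)$, and let $z_k^\pm$ be the corresponding coordinates. Then
$$\sum_k\sigma_k\le d,\qquad (z_k^+)^2+(z_k^-)^2\le\sigma_k\|z\|^2 .$$

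Stationarity of $\vartheta^*$ gives $c^T(\vartheta-\vartheta^*)/\tau=\sum_iz_i$. Up to a constant, the barrier without $x(k)$ is therefore $\sum_iz_i-\sum'\ln(1+z_i)$, where the prime omits the slacks of $x(k)$.

If $k$ is critical, one of $z_k^\pm$ is below $-1$ at a minimizer of this convex function. The segment from $\vartheta^*$ to that minimizer contains a point with $(z_k^+)^2+(z_k^-)^2=1$. The derivative along the segment is non-positive there. With $\varrho^2=\sum'z_i^2$, this gives
$$\frac{\varrho^2}{1+\varrho}\le{\sum}'\frac{z_i^2}{1+z_i}\le-z_k^+-z_k^-\le\sqrt2 .$$
Hence $\varrho^2<4.4$ and $\sigma_k\ge1/(1+\varrho^2)>1/5.4$, which proves the count.

By Lemma 2, an index that is critical for $\tau=0$ is critical for all small $\tau>0$. The count therefore holds for $\tau=0$ as well. □

### 3.1 Lower bounds

It is known that a badly chosen consistent hypothesis can lose a logarithmic factor [3]. We now show that this happens inside the optimal set of (1), at the pace predicted by (5).

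**Theorem 3** *Let $n\ge2$, $N\ge2n$ and $g\ge0$. There is a law $P$ for which, with probability at least $1/6$, some optimal model satisfies $G_0(\vartheta)\le g$ and*
$$V(\vartheta)\ge\frac n{120N}\ln\Big(2+\frac{\min\{g,N\}}n\Big).$$

**Proof.** Let $h=\min\{g,N\}/n$ and $K=\max\{2,\lfloor h^{1/3}\rfloor\}$, so that $2+h\le K^5$. Take $p=\lfloor n/2\rfloor$ mutually orthogonal planes in $\mathbb R^n$. In each plane, let $u_1,\dots,u_K$ be the unit vectors at angles $j\pi/K$. Give each *rare* observation $(u_j,0)$ probability $a=\ln K/(2N)$. These probabilities sum to at most $\frac12$, and we put the remaining mass on $(0,1)$.

The observation $(0,1)$ occurs except with probability at most $2^{-N}\le1/16$. When it occurs, the optimal models are those with $r=0$, $\gamma=1$ and $|\varphi^T(k)\theta|\le1$ for all $k$. Their gap is
$$G_0=-\sum_k\ln\big(1-(\varphi^T(k)\theta)^2\big).$$

Each rare observation is absent with probability $(1-a)^N\ge1/K$, and these events are pairwise negatively correlated. By the second moment method, each plane has an absent observation with probability at least $\frac12$. Hence, with probability at least $\frac13$, at least $p/4$ planes have one.

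In each such plane, choose an absent $u_j$ and let the component of $\theta$ be $(1+\sin^2\frac\pi K)^{1/2}u_j$. Set the other components to zero. This model mispredicts every chosen observation, so
$$V\ge\frac{pa}4\ge\frac{n\ln K}{24N}\ge\frac{n\ln(2+h)}{120N}.$$

Every observed regressor satisfies $1-(\varphi^T\theta)^2\ge\sin^4\frac\pi K\ge(2/K)^4$. The model is therefore optimal, and its gap is at most $4\ln(K/2)$ times the number of rare draws. For $K=2$ this bound is zero. For $K\ge3$, since $\ln t\le t/e$, its expectation is
$$2pK\ln K\ln(K/2)\le\frac{nK^3}{2e^2}\le\frac g{2e^2}.$$
By Markov's inequality, all the requirements hold with probability at least $\frac13-\frac1{16}-\frac1{2e^2}>\frac16$. □

The term $\ln(1/\delta)$ is also needed. Put mass $\epsilon$ on $(e_1,0)$ and the rest on $(0,1)$. With probability $(1-\epsilon)^N$, the model $(2e_1,0,1)$ has zero gap and $V=\epsilon$.

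Combine these examples with Theorem 1, and with the VC bound when $g>N$. For $n\geq2$, $N\geq 2n$ and $\delta<1/6$, the best distribution-free bound on $V$ over the optimal models of gap at most $g$ is then, up to absolute constants,
$$\min\left\{1,\ \frac{n\ln(2+\min\{g,N\}/n)+\ln(1/\delta)}N\right\}.$$

The loss does not require an adversarial choice among the optimal models.

**Proposition 2** *For every even $n$ and all large $N$, there is a law $P$ for which a uniformly random vertex of the optimal set has $E[V]\ge n\ln N/(80N)$. The choice made when there is no vertex is immaterial.*

**Proof.** Define $p$, $u_j$ and $a$ as above, now with $K=\lfloor N^{1/3}\rfloor$. In each plane, take a centrally symmetric polygon inscribed in the unit circle, whose vertices form clusters of $K$ points within angle $\pi/(8K)$ of each $\pm u_j$. This polygon is the intersection of $K^2$ strips $|\varphi^T\theta|\le1$. Give each corresponding observation $(\varphi,0)$ probability $1/(4pK^2)$. Give probability $a$ to each rare observation $(u_j/\cos\frac\pi{4K},\,0)$, and the remaining mass to $(0,1)$.

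With probability $1-o(1)$, all observations that are not rare occur. The optimal set is then a product of $p$ polygons. The $j$-th rare observation cuts off exactly the two clusters near $\pm u_j$ and creates at most four new vertices. So, in a plane with an absent observation, at least $2K$ vertices mispredict an absent observation, and there are at most $4K$ other vertices. Therefore
$$E[V]\ge p\big(\tfrac12-o(1)\big)\frac a3=(1-o(1))\frac{n\ln N}{72N}.\qquad\square$$

## 4 Reliability for weakly dependent observations

In [9], dependence is measured by comparing the marginal law $P$ with the law of $x(0)$ given the distant past and future. Proposition 1 applies under a condition of the same form. We still define $V$ through $P$.

**Theorem 4** *Let $\{x(k)\}$ be strictly stationary. Suppose that there are $T\ge1$ and $\chi\in(0,1]$ such that, for every measurable $A$,*
$$\mathrm{Prob}\{x(0)\in A\mid x(j),\ |j|\ge T\}\ge\chi P(A)\quad\text{a.s.} \tag{9}$$
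*Let $N'=\lfloor N/(2T-1)\rfloor\ge1$. Fix $\tau\geq0$, and compute $G_\tau$ from all $N$ observations. With probability at least $1-\delta$, all models satisfy*
$$V(\vartheta)\le\frac4{\chi N'}\left[32d+4d\ln\Big(8T+\frac{2G_\tau(\vartheta)}d\Big)+\ln\frac1\delta\right].$$

**Proof.** Split the data into $N'$ consecutive blocks, of lengths between $2T-1$ and $4T-3$. Pad each block to $m=8T$ slacks with the constant $1$, which leaves the barrier unchanged. The $T$-th observation of a block is at distance at least $T$ from every other block. Hence (9) gives (6) with $v=\chi V$, and Proposition 1 applies. The case $\tau=0$ follows as in Theorem 1. □

Condition (9) holds with $\chi=1$ when the coefficient $\beta(T)$ of [9] vanishes, and in particular for $(T-1)$-dependent processes. It also holds for finite irreducible aperiodic Markov chains when $T$ is large. We do not claim the result for every $\beta$-mixing process.

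## A Appendix

We prove the three deterministic properties of the densities (8) used in Proposition 1. Two classical inequalities are needed.

**Lemma 3 (Vaaler [20])** *Every section of a cube $[-1,1]^q$ by a $d$-dimensional linear subspace has $d$-dimensional volume at least $2^d$.*

**Lemma 4 (Brascamp–Lieb, in Ball's form [5])** *Let $a_i\in\mathbb R^d$ be non-zero vectors with $\sum_ia_ia_i^T=I$, and let $f\ge0$ be integrable on $\mathbb R$. Then*
$$\int_{\mathbb R^d}\prod_if\big(a_i^T\eta/\|a_i\|\big)^{\|a_i\|^2}d\eta\le\Big(\int_{\mathbb R} f\Big)^d .$$

**Theorem 5** *Let $m\geq2$ and $0<\lambda\le1/m$, and let $\pi_S$ be given by (8), with $|S|=M$.*

*(a) If $M>20d$ and $\vartheta_0\in\mathcal K_S$, then $\sum_{k\in S}\pi_{S\setminus k}(\vartheta_0)\ge(M-20d)\,\pi_S(\vartheta_0)$.*

*(b) $\int\pi_S\,d\vartheta\le e^{10d}\lambda^{-3d}$.*

*(c) If $f$ is bounded, measurable and satisfies (4), then for every $\vartheta_0\in\mathcal K_S$,*
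$$\int\pi_S\,e^f\,d\vartheta\ge\exp\big(f(\vartheta_0)/2-\lambda G_S(\vartheta_0)-d\big).$$

**Proof.** Assume $\mathcal K_S\ne\emptyset$, and let $\vartheta^*$ minimize $F_S$.

*Part (a).* Put $f_k=F_S-F_{S\setminus k}$ and $\Gamma_k=G_{S\setminus k}(\vartheta^*)$. Then
$$G_{S\setminus k}(\vartheta_0)=G_S(\vartheta_0)-\big(f_k(\vartheta_0)-f_k(\vartheta^*)\big)+\Gamma_k .$$
Hence $\pi_{S\setminus k}(\vartheta_0)/\pi_S(\vartheta_0)=u_k/w_k$, where
$$u_k\doteq\Big(\frac{\det H_{S\setminus k}(\vartheta_0)}{\det H_S(\vartheta_0)}\Big)^{1/2}e^{-\lambda\Gamma_k}\in(0,1],\qquad w_k\doteq e^{-\lambda(f_k(\vartheta_0)-f_k(\vartheta^*))}.$$

Let $z_i(\vartheta)=s_i(\vartheta)/s_i(\vartheta^*)-1$. Let $\zeta_l$ be the mean of the $z_i$ in block $l$, where $l$ ranges over the $2d$ fixed blocks and the $M$ blocks of $S$. Put $\bar\zeta=\frac1M\sum_l\zeta_l$. Stationarity of $\vartheta^*$ says that
$$\frac{c^T(\vartheta-\vartheta^*)}{N\tau}=m\bar\zeta(\vartheta)\quad\text{for all }\vartheta\in\mathbb R^d. \tag{10}$$

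We first bound the $w_k$. By (10) and the concavity of the logarithm, $w_k\le[(1+\zeta_k)e^{-\bar\zeta}]^{m\lambda}$, with $\zeta$ evaluated at $\vartheta_0$. The fixed blocks have $\zeta_l>-1$, so
$$\frac1M\sum_{k\in S}(1+\zeta_k)\le1+\bar\zeta+\frac{2d}M\le e^{\bar\zeta+2d/M}.$$
Since $m\lambda\le1$, Jensen's inequality gives
$$\frac1M\sum_{k\in S}w_k\le e^{2d/M}. \tag{11}$$

We next bound $\Gamma_k$. The vectors $\zeta(\vartheta)$ form a subspace of dimension at most $d$. Let $\sigma_l$ be the diagonal entries of its orthogonal projector, and set $\kappa_k=\sqrt{2\sigma_k}+\sqrt{2/M}$. Then
$$\sum_{k\in S}\kappa_k^2\le4d+4\le8d .$$

Suppose $\kappa_k<1$, so that $\sigma_k<\frac12$. Take $\vartheta\in\mathcal K_{S\setminus k}$ and write $\varrho^2=\sum_{l\ne k}\zeta_l^2$. From $\zeta_k^2\le\sigma_k(\zeta_k^2+\varrho^2)$ we get $|\zeta_k|\le\sqrt{2\sigma_k}\,\varrho$. Therefore
$$|\zeta_k-\bar\zeta|\le|\zeta_k|+\frac{\sqrt{M+2d}}M\,\varrho\le\kappa_k\varrho .$$
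Using (10), the concavity of the logarithm, (2) and (3),
$$\frac{F_{S\setminus k}(\vartheta)-F_{S\setminus k}(\vartheta^*)}m\ge\sum_{l\ne k}\omega(\zeta_l)+\zeta_k-\bar\zeta\ge\omega(\varrho)-\kappa_k\varrho\ge-\omega(-\kappa_k).$$
It follows that
$$e^{-\lambda\Gamma_k}\ge e^{-\omega(-\kappa_k)}=(1-\kappa_k)e^{\kappa_k}\ge1-\kappa_k^2 .$$
The inequality $e^{-\lambda\Gamma_k}\ge1-\kappa_k^2$ holds trivially when $\kappa_k\ge1$.

Finally, let $t_k=\operatorname{tr}(H_S^{-1}\nabla^2f_k)$ at $\vartheta_0$, so that $\sum_kt_k\le d$. The eigenvalues of $H_S^{-1}\nabla^2f_k$ lie in $[0,1]$. Hence the ratio of determinants in $u_k$, and also its square root, is at least $1-t_k$. Thus $u_k\ge1-t_k-\kappa_k^2$ and $\sum_ku_k\ge M-9d$. By the Cauchy–Schwarz inequality and (11),
$$\sum_k\frac{u_k}{w_k}\ge\sum_k\frac{u_k^2}{w_k}\ge\frac{(M-9d)^2}{Me^{2d/M}}\ge M-20d .$$

*Local coordinates.* Given a base point $\vartheta_0\in\mathcal K_S$, write $\vartheta=\vartheta_0+H_S(\vartheta_0)^{-1/2}\xi$. Then
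$$z_i\doteq\frac{s_i(\vartheta)}{s_i(\vartheta_0)}-1=a_i^T\xi,\qquad \sum_ia_ia_i^T=I,$$
and
$$\sqrt{\det H_S}\,d\vartheta=\sqrt{\det\tilde H}\,d\xi,\qquad\tilde H\doteq\sum_i\frac{a_ia_i^T}{(1+z_i)^2}.$$
Let $Q=\{\xi:\|\xi\|_\infty\le1,\ \|z\|_\infty\le1\}$. The map $\xi\mapsto(\xi,z)$ multiplies lengths by $\sqrt2$ and carries $Q$ onto a section of a cube. Lemma 3 gives $\operatorname{vol}Q\ge2^{d/2}$.

*Part (b).* Take $\vartheta^*$ as the base point. By stationarity, $G_S=\sum_i\omega(z_i)$. Put $b=\lambda/3\le\frac16$. For $\eta\in\mathbb R^d$, let $C_\eta$ be the part of $\eta+\frac14Q$ on which all $z_i>-1$, and let $J=\{i:a_i^T\eta\le-\frac12\}$. On $C_\eta$ we have $z_i\le-\frac14$ for $i\in J$, and $z_i\ge-\frac34$ for $i\notin J$. We split $e^{-\lambda G_S}$ into three factors $e^{-bG_S}$ and use each for a different purpose.

The first factor controls the singularities of $\tilde H$. On $C_\eta$ we have $\tilde H\preceq W^TW$, where $W$ has the rows $4e_j^T$, $j\le d$, and $a_i^T/(1+z_i)$, $i\in J$. By the Cauchy–Binet formula,
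$$\sqrt{\det\tilde H}\le\sum_B|\det W_B|,$$
where $B$ ranges over the sets of $d$ rows. For a non-singular $W_B$, take as coordinates the functions $4\xi_j$ and $t_i=1+z_i$ that correspond to its rows. Then $|\det W_B|\,d\xi=\prod d(4\xi_j)\prod dt_i/t_i$. Each $4\xi_j$ ranges in an interval of length $2$. Each $t_i$ lies in $(0,1)$, with $e^{-b\omega(z_i)}\le e^bt_i^b$, and $\int_0^1e^bt^{b-1}dt\le2/b$. Hence
$$\int_{C_\eta}\sqrt{\det\tilde H}\,e^{-bG_S}d\xi\le\binom{d+|J|}d\Big(\frac2b\Big)^d. \tag{12}$$

The second factor controls the binomial coefficient. Since $\omega(-\frac14)>\frac1{27}$, we have $G_S\ge|J|/27$ on $C_\eta$. Apply $\binom{d+|J|}dt^{|J|}(1-t)^d\le1$ with $t=e^{-b/27}$, for which $1-t\ge b/28$. This gives
$$\binom{d+|J|}de^{-bG_S}\le\Big(\frac{28}b\Big)^d\quad\text{on }C_\eta. \tag{13}$$

The third factor gives decay in $\eta$. Let $\|\xi\|_*=\sum_i\|a_i\|\,|a_i^T\xi|$, a norm bounded by $\sqrt d\,\|\xi\|$. By (2) and (3) with $\kappa=\|a_i\|/2\le\frac12$,
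$$\omega(z_i)\ge\tfrac12\|a_i\||z_i|-\tfrac14\|a_i\|^2 .$$
Sum over $i$, and note that $\|\xi-\eta\|_*\le d/4$ on $C_\eta$. We obtain
$$e^{-bG_S}\le e^{3bd/8}\,e^{-b\|\eta\|_*/2}\quad\text{on }C_\eta. \tag{14}$$
Lemma 4, with $f(t)=e^{-b|t|/2}$, gives $\int e^{-b\|\eta\|_*/2}d\eta\le(4/b)^d$.

By Fubini's theorem and (12)–(14),
$$\int\pi_S\,d\vartheta=\frac1{\operatorname{vol}(\frac14Q)}\int\!\!\int_{C_\eta}\sqrt{\det\tilde H}\,e^{-3bG_S}\,d\xi\,d\eta\le\Big(\frac{2\sqrt2\cdot224\,e^{1/16}}{b^3}\Big)^d\le\frac{e^{10d}}{\lambda^{3d}} .$$

*Part (c).* Take $\vartheta_0$ as the base point. The symmetric set $\frac12Q$ has volume at least $2^{-d/2}$. On this set $|z_i|\le\frac12$, so it lies in $\mathcal K_S$ and $\tilde H\succeq\frac49I$ there. For $\xi\in\frac12Q$,
$$G_S(\xi)+G_S(-\xi)-2G_S(0)=-\sum_i\ln(1-z_i^2)\le\tfrac43\|\xi\|^2\le\tfrac d3 .$$
The mean of $G_S$ over $\frac12Q$ is therefore at most $G_S(\vartheta_0)+d/6$. By (4), the mean of $f$ is at least $f(\vartheta_0)/2$. Jensen's inequality and $\lambda\le\frac12$ now give
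$$\int\pi_S\,e^f\,d\vartheta\ge\Big(\frac{\sqrt2}3\Big)^d\exp\Big(\frac{f(\vartheta_0)}2-\lambda G_S(\vartheta_0)-\frac d{12}\Big).$$
Since $\ln(3/\sqrt2)+\frac1{12}<1$, the claim follows. □
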